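# Infinitely Deep Networks via Additive Gaussian Noise Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeves proposed a potential function for inference in multilayer networks of fixed depth and growing width $N$. This paper treats the opposite order of limits, in which the depth becomes infinite first. Each layer applies a bounded Lipschitz (possibly random) activation coordinatewise, adds Gaussian noise, normalizes, and multiplies by an independent, known, uniformly random rotation.

For a $b$-ary tree with a centered activation, we find the exact reconstruction threshold $b_c$. If $b\ne b_c$ and $N$ is large but fixed, infinitely distant leaves carry information about the root if and only if $b>b_c$. The threshold can be finite when the Kesten–Stigum value is infinite. For a chain with noisy observations, we find the large-width limit of the entropy rate and, outside a countable set of signal-to-noise ratios, of the optimal smoothing and filtering errors. Both results rest on an additivity theorem that is uniform over all channels placed behind the rotations.

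## I. Introduction

Let $\mathsf n(\mathbf x)=\sqrt N\mathbf x/|\mathbf x|$. We consider networks in which the state of a node $v$ passes to each child $w$ according to

$$\mathbf X_v=\varphi(\mathbf Z_v,\boldsymbol\xi_v),\qquad \mathbf Z_w=\mathbf U_w\,\mathsf n(\mathbf X_v+\sigma\mathbf W_w).\tag{1}$$

Here $\varphi$ acts coordinatewise, $\boldsymbol\xi_v$ has IID entries, $\mathbf W_w$ is standard Gaussian, and $\mathbf U_w$ is a known rotation. This is a tree network of generalized linear models (GLMs) as in Reeves [1], with normalization in each layer.

Reeves conjectured that information in a fixed network is the minimum of a sum of Legendre transforms, one for each component. For Gaussian matrices, such formulas are proved for one layer [2], two layers [3], and serial networks of any fixed depth [4]. For orthogonally invariant matrices, the linear model is settled when the spectrum is sufficiently narrow [5]; see [6] for a recent account.

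Two classical questions concern infinite depth. The first is reconstruction: does information about the root of a tree survive? The Kesten–Stigum bound [7] is exact for the Ising channel [8], but not in general [9]. When it is not exact, the threshold is usually known only through bounds, numerics, or large-degree asymptotics [10], [11]. The second is Blackwell's problem [12] of finding the entropy rate of a hidden Markov process, along with the error of its optimal filter.

A fixed-depth formula cannot settle reconstruction. At finite width it fails at a small fraction of nodes, and these failures might accumulate. It also cannot distinguish $o(N)$ bits from none.

### A. Contributions

Under Assumption 1 below, we obtain the following.

- The exact reconstruction threshold of (1) for centered activations, valid at every sufficiently large finite width.
- Scalar variational formulas for the entropy rate and the estimation errors of an infinite chain.
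- An additivity theorem for channels that need not be separable, smooth, or information stable. A subtree of any depth can therefore be treated as a single channel.

The transforms and the kernel $\Psi$ below are from [1]. Our proofs also draw on the Hamilton–Jacobi method [13], [14], Hopf's formula [15], Lindeberg replacement [16], conditional central limit theorems [17], and the information spectrum [18]. The non-reconstruction argument is an analogue, uniform in $N$, of the local contraction of Janson and Mossel [19].

### B. Overview of main results

A layer is summarized by a function $\Psi(u,v)$ of the mean-squared errors at its input and output. It acts on potentials by

$$(T\Phi)(u)=\min_v\,[\Psi(u,v)+\Phi(v)].\tag{2}$$

- *Reconstruction:* $b_c$ is the branching number above which $\Phi\mapsto T(b\Phi)$ has a nonconstant fixed point, up to additive constants.
- *Entropy rate:* The entropy rate per coordinate of a chain converges to $\min_u\Psi(u,u)$.
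- *MMSE:* At all but countably many signal-to-noise ratios, the minimizer is the smoothing error. The filtering error is the endpoint of the cheapest path that starts there.

## II. Additive Gaussian Noise Transforms

### A. The scalar model

Fix $\sigma\in(0,1)$ and put $\rho=1-\sigma^2$. The letter $W$ always denotes fresh standard Gaussian noise, and $\widetilde X(\gamma)=\sqrt\gamma X+W$. Let

$$Z^0\sim\mathcal N(0,\rho),\quad Z=Z^0+\sigma W,\quad X=\varphi(Z,\xi),\quad Y=\psi(Z,\xi)+W'.$$

The observation $Y$ is a vector of fixed dimension. It may be absent, in which case $h(Y)=0$. We normalize so that $\mathbb EX^2=\rho$. Define

$$I(s,\gamma)=h(Y)+I\big(Z^0,X;\widetilde Z^0(s),\widetilde X(\gamma)\mid Y\big),\qquad G_t(\gamma)=\tfrac12\log(1+t\gamma).$$

For a concave function $J$, put $J^*(u)=\sup_{\gamma\ge0}[J(\gamma)-\gamma u/2]$. The kernel in (2) is

$$\Psi(u,v)=\sup_{s,\gamma\ge0}\Big[I(s,\gamma)-\frac{su+\gamma v}2\Big]-G_\rho^*(u),\qquad u,v\in[0,\rho],$$

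extended to $u=0$ by continuity.

It is convenient to replace $s$ by the residual variance $t=\rho/(1+\rho s)$. Put $R^t=\mathbb E[Z^0\mid\widetilde Z^0(s)]$, with $R^0=Z^0$, and

$$I_t(\gamma)=I(s,\gamma)-G_\rho(s)=h(Y\mid R^t)+I\big(X;\widetilde X(\gamma)\mid Y,R^t\big).$$

We use three standard facts [20]–[22]. Mutual information is jointly concave in the signal-to-noise ratios. Its derivative is half the MMSE $M$. Finally, $-M'$ is the mean squared conditional variance, so $M'\le-M^2$ and

$$1/M(\gamma)-\gamma\ \text{ is nondecreasing.}\tag{3}$$

The same holds per coordinate for vectors.

### B. Potentials

A *potential* is a concave, nondecreasing, Lipschitz function on $[0,\rho]$. Let $\mathcal P$ be the set of potentials with slope at most $1/(2\sigma^2)$. Write $\Phi\succeq\Theta$ if $\Phi-\Theta$ is nondecreasing.

Every potential can be written as $\Phi(u)=\min_{\gamma\ge0}[\gamma u/2+\pi(\gamma)]$. For concave $J$ with slope in $[0,\rho/2]$, define

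$$\langle J,\Phi\rangle=\min_u[J^*(u)+\Phi(u)]=\min_\gamma[J(\gamma)+\pi(\gamma)].\tag{4}$$

A continuous function $\iota$ on $[0,\rho]$ determines a potential $\hat\iota\in\mathcal P$ through

$$\pi(\gamma)=\max_{0\le t\le\rho}[\iota(t)-G_t(\gamma)],\qquad\hat\iota(u)=\min_{0\le\gamma\le\sigma^{-2}}[\gamma u/2+\pi(\gamma)].\tag{5}$$

For $\Phi\in\mathcal P$, let $K\Phi$ be the potential determined by $t\mapsto\langle G_t,\Phi\rangle$. Put $S=KT$.

**Lemma 1.**

1. $\Psi$ is lower semicontinuous, submodular, and Lipschitz in its first argument. Moreover, $T\Phi\in\mathcal P$, $\langle G_t,T\Phi\rangle=\langle I_t,\Phi\rangle$, and $T\Phi(\rho)=\langle I_\rho,\Phi\rangle$.
2. Suppose $\iota$ is Lipschitz and $2\iota'(t)=\gamma(t)/(1+t\gamma(t))$, with $\gamma(t)\in[0,\sigma^{-2}]$ nonincreasing. Then $\iota(t)=\langle G_t,\hat\iota\rangle$ and $\hat\iota(\rho)=\iota(\rho)$. This applies to $\iota(t)=\langle G_t,\Phi\rangle$ for $\Phi\in\mathcal P$.
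3. For $\beta\ge1$, $\Phi\in\mathcal P$ and any potential $\Theta$, we have $\langle I_t,\beta K\Phi+\Theta\rangle=\langle I_t,\beta\Phi+\Theta\rangle$.
4. The maps $T$, $K$, $S$ and $\iota\mapsto\hat\iota$ commute with adding constants, are nonexpansive in the uniform norm, and preserve $\succeq$. Also, $S\Phi\succeq S\Theta$ if, for every $t$, the minimizing $\gamma$ in $\langle I_t,\Phi\rangle$ is at least that in $\langle I_t,\Theta\rangle$.

*Proof.* (1) Put $\Psi_\gamma(u)=\sup_s[I(s,\gamma)-su/2]-G_\rho^*(u)$. Its slope is $\frac12(1/u-1/\rho-s)$, where $s$ is the smallest signal-to-noise ratio at which the MMSE of $Z^0$ is at most $u$. This slope is nonincreasing in $u$ by (3). By data processing it is nondecreasing in $\gamma$ and lies in $[0,1/(2\sigma^2)]$. The claims about $\Psi=\sup_\gamma[\Psi_\gamma(u)-\gamma v/2]$ follow. Joint concavity gives

$$T\Phi=\min_\gamma[\Psi_\gamma+\pi(\gamma)],\qquad\langle G_t,\Psi_\gamma\rangle=I_t(\gamma),\qquad\Psi_\gamma(\rho)=I_\rho(\gamma),$$

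which imply the rest.

(2) For $\gamma=\gamma(t)$, the maximum in (5) is attained at $t$. This gives the first identity. The second follows from $\pi(0)=\iota(\rho)$ and $G_\rho(\gamma)\le\gamma\rho/2$. The last claim holds because the minimizer of $G_t+\pi$ is nonincreasing in $t$.

(3) By inequality (3), the function $\gamma\mapsto I_t(\beta\gamma+\gamma_0)/\beta$ is a lower envelope of functions $G_{t'}(\gamma)+\text{const}$ with $t'\in[0,\rho]$. Exchanging minima in (4) shows that $\Phi$ enters only through the numbers $\langle G_{t'},\Phi\rangle$. By part 2, $K$ preserves them.

(4) Each map is a composition of optimizations against submodular or supermodular kernels. Adding a monotone function to the objective moves the optimizer in one direction. The envelope theorem turns this into a comparison of slopes. The remaining claims are immediate from the formulas. ∎

## III. Networks of GLMs

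### A. Problem formulation

The root state is uniform on the sphere of radius $\sqrt N$, and the other states follow (1). When observations are present, node $v$ emits $\mathbf Y_v=\psi(\mathbf Z_v,\boldsymbol\xi_v)+\mathbf W'_v$.

**Assumption 1.** The matrices $\mathbf U_w$ are independent and uniform on $SO(N)$. The functions $\varphi$ and $\psi$ are bounded and Lipschitz in $z$, uniformly in $\xi$. Also, $\sigma\in(0,1)$ and $\mathbb EX^2=1-\sigma^2$.

For nonzero $X$ and positive noise, the last condition can always be met by rescaling.

### B. Results

For real $\beta\ge1$, iterate $\Phi\mapsto T(\beta\Phi)$ starting from $u/(2\sigma^2)$. By Lemma 1 the slopes decrease. The iterates therefore converge, modulo constants, to the largest fixed point $\Phi_\beta$. Define

$$b_c=\inf\{\beta\ge1:\Phi_\beta\text{ is not constant}\}.$$

**Theorem 1 (Reconstruction).** Suppose Assumption 1 holds, $\mathbb EX=0$, and the observations $Y$ are absent. On the $b$-ary tree with $b\ge2$, let $\mathcal I_n$ be the mutual information between the root state and the states at depth $n$, given the matrices. There are constants $c,C>0$ and $N_0$, depending only on $b$ and the scalar model, such that for all $N\ge N_0$ and $n\ge1$,

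$$\mathcal I_n\ge cN\quad\text{if }b>b_c,\qquad\qquad\mathcal I_n\le CNe^{-cn}\quad\text{if }b<b_c.$$

Furthermore, $b_c\le(\mathbb E[ZX])^{-2}$, and $b_c<\infty$ unless $X$ is independent of $Z$.

The quantity $(\mathbb E[ZX])^{-2}$ is the Kesten–Stigum value associated with linear estimates. It is infinite for a nonconstant even activation such as a centered cosine, although $b_c$ is finite.

Next consider the stationary two-sided chain ($b=1$), with observations $\mathbf O_n=(\mathbf Y_n,\widetilde{\mathbf X}_n(\lambda))$. Put

$$\Psi^\lambda(u,v)=\Psi(u,v)+\lambda v/2,\qquad e(\lambda)=\min_u\Psi^\lambda(u,u).$$

**Theorem 2 (Entropy rate and filtering).** Under Assumption 1, for every $\lambda\ge0$,

$$\lim_{N\to\infty}\lim_{n\to\infty}\frac{h(\mathbf O_1,\dots,\mathbf O_n\mid\mathbf U)}{nN}=\tfrac12\log(2\pi e)+e(\lambda).$$

For all but countably many $\lambda>0$, the following also hold.

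1. The minimizer $u^*$ of $\Psi^\lambda(u,u)$ is unique, and $\frac1N\mathsf{mmse}(\mathbf X_0\mid(\mathbf O_n)_{n\in\mathbb Z},\mathbf U)\to u^*$.
2. All minimizing sequences of
$$\mathcal B(v)=\inf\Big\{\sum_{i=1}^n\big[\Psi^\lambda(u_{i-1},u_i)-e(\lambda)\big]:n\ge1,\ u_0=u^*,\ u_n=v\Big\}$$
have the same limit $v^*$, and $\frac1N\mathsf{mmse}(\mathbf X_0\mid(\mathbf O_n)_{n\le0},\mathbf U)\to v^*$.

To state the additivity theorem, define an *experiment* to be any channel from a uniform point $\mathbf Z$ of the sphere to data $D$. Give $\mathbf Z$ an independent random radius so that it becomes standard Gaussian. From this vector generate $\mathbf R^t$ coordinatewise, using the scalar law of $R^t$ given $Z$. The *profile* and the *potential* of the experiment are

$$\iota(t)=-\frac1N\mathbb E\Big[\log\frac{p(D\mid\mathbf R^t)}{p(D)}\,\Big|\,\mathbf Z,D\Big],\qquad\Phi=\hat\iota.$$

Both are random, since they depend on $(\mathbf Z,D)$.

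**Theorem 3 (Additivity).** Suppose Assumption 1 holds. Let $R$ be either $(R^t,Y)$ or $X$, and put $J(\gamma)=I(X;\widetilde X(\gamma)\mid R)$. Let $(\mathbf X,\mathbf R)$ consist of $N$ independent copies of $(X,R)$. For $i=1,\dots,b$, put $\boldsymbol\zeta_i=\mathbf X+\sigma\mathbf W_i$, and obtain $D_i$ by applying an experiment to $\mathbf Z_i=\mathbf U_i\mathsf n(\boldsymbol\zeta_i)$, independently for each $i$.

Let $L$ be the density of $(\mathbf R,\mathbf U_1,D_1,\dots,\mathbf U_b,D_b)$ with respect to the product of its marginals. Then, uniformly over all experiments,

$$\mathbb E\Big|\frac1N\log L+\Big\langle J,\sum_i\Phi_i\Big\rangle\Big|\to0,\qquad\mathbb E\max_t\big|\iota_i(t)-\langle G_t,\Phi_i\rangle\big|\to0.$$

## IV. Proof of Additivity

### A. Interpolation

The model can be generated in a different order. First draw $\omega=(\mathbf Z_i,D_i)_{i\le b}$. Independently draw the *rows* $(R_j,\zeta_{1j},\dots,\zeta_{bj})$ for $j\le N$. Then draw each $\mathbf U_i$ uniformly subject to $\mathbf U_i\mathsf n(\boldsymbol\zeta_i)=\mathbf Z_i$. This construction makes sense for any law of $\omega$.

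For $\alpha\in[0,1]$ and $t\in[0,\rho]^b$, keep $m=\lfloor\alpha N\rfloor$ of the original rows. Replace each of the others by a *Gaussian row*, made of $b$ independent pairs distributed as $(R^{t_i},Z)$.

Let $\ell_j$ be the conditional density of the $\zeta$-entries of row $j$ given its $R$-entries, divided by the standard Gaussian density. Let $\nu$ be the law of $(\mathbf Z_i)_i$ given $(D_i)_i$, with independent $\chi_N$ radii. Then

$$L=\int\prod_{j\le N}\ell_j\big((\mathbf U_1^T\mathbf z_1)_j,\dots,(\mathbf U_b^T\mathbf z_b)_j\big)\,\nu(d\mathbf z).\tag{6}$$

For an original row, $\ell_j$ is bounded and continuous, because $X$ is bounded and $\sigma<1$.

Each conditional row density has Gaussian upper and lower bounds, and its log-gradient has linear growth. Put $\bar N=N+|\mathbf R|^2$. Integrating over the radii first shows that $|\mathbf z|^2$ has mean at most $C\bar N$ under the normalized integrand of (6). Hence, for every $\nu$,

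$$|\log L|\le C\bar N,\qquad|d\log L|\le C\big(\bar N\|d\mathbf U\|_{\rm op}+\sqrt{\bar N}|d\mathbf R|+\bar N|dt|\big).\tag{7}$$

Moving $\boldsymbol\zeta_i$ a distance $\delta\sqrt N$ with $\omega$ fixed requires rotating $\mathbf U_i$ through an angle $O(\delta)$, outside an exponentially rare event. In particular, all profiles are uniformly bounded and equicontinuous. We need two further consequences.

*Concentration given $\omega$.* Given $\omega$ and the rows, each $\mathbf U_i$ is uniform on a coset of $SO(N-1)$. A $1$-Lipschitz function on that group has variance $O(1/N)$ [23], so $\log L$ has conditional variance $O(\bar N^2/N)$. Its conditional mean is invariant under even permutations of rows of the same type. By the law of large numbers in Wasserstein distance, such a permutation brings two independent samples of the rows within distance $o(\sqrt N)$. Thus (7) gives

$$\mathbb E\big[\,|\log L-\mathbb E[\log L\mid\omega]|\ \big|\ \omega\big]=o(N),\tag{8}$$

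uniformly in $\nu$ and $\omega$.

*Continuity in $(\alpha,t)$.* Put all parameter values on one data space by recording both kinds of standardized $R$-entries in every row. Samples $P,P'$ at parameter distance $\delta$ can be coupled so that their $\zeta$-entries are $O(\sqrt{\delta N+1})$ apart in mean square. A likelihood ratio satisfies $\mathbb P(\log L(P)-\log L'(P)<-x)\le e^{-x}$, while (7) compares $L'(P)$ with $L'(P')$. Exchanging the two models gives

$$\mathbb E|\log L(P)-\log L'(P')|\le CN\sqrt\delta+o(N).\tag{9}$$

### B. Conditioning

Suppose the theorem fails along some sequence of experiments. By (7) and (8), it then fails by a fixed amount on events that are determined by $\omega$ and have probability bounded below.

The profiles, together with the values of $-\mathbb E[\log L\mid\omega]/N$ at rational parameters, lie in a compact metrizable space. Along a subsequence we can therefore choose subevents $E_N$, of probability at least $1/N$, on which all these quantities converge uniformly to deterministic limits. Continue to write $\iota_i$ for the limiting profiles.

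Condition $\omega$ on $E_N$. This multiplies $L$ by $\mathbb P(E_N\mid\mathbf R,\mathbf U,D)/\mathbb P(E_N\mid D)$. For any $\sigma$-field $\mathcal F$,

$$0\le\mathbb E[-\log\mathbb P(E_N\mid\mathcal F)\mid E_N]\le\log N,$$

so the change in $\log L$ is negligible.

We work in the conditioned model for the rest of the proof. By (8) and (9), $-N^{-1}\log L$ converges in $L^1$, uniformly in the parameters, to a continuous deterministic function $F(\alpha,t)$. Before conditioning, $L$ factorized at $\alpha=0$. Hence $F(0,t)=\sum_i\iota_i(t_i)$.

### C. The derivative in $t$

Put $F_N=-\mathbb E\log L/N$ and $n=N-m$. The Gaussian rows observe their part of $\boldsymbol\zeta_i$ at signal-to-noise ratio $s_i=1/\tau_i-1$, where $\tau_i=t_i+\sigma^2$. Let $M_i$ be the MMSE per coordinate of that part. The I-MMSE relation gives

$$\partial_{t_i}F_N=\frac n{2N}a_i,\qquad a_i=\frac{\tau_i-M_i}{\tau_i^2}=\frac{\gamma_i}{1+t_i\gamma_i},\qquad\frac1{\gamma_i}=\sigma^2+\frac1{1/M_i-1-s_i}.\tag{10}$$

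By (3) and data processing, $\gamma_i$ lies in $[0,\sigma^{-2}]$, and both $\gamma_i$ and $a_i$ are nonincreasing in every coordinate of $t$. These properties pass to $F$. At $\alpha=0$, Lemma 1(2) gives

$$\iota_i(t)=\langle G_t,\hat\iota_i\rangle.\tag{11}$$

Call an interior point $(\alpha,t)$ *regular* if $F$ has partial derivatives in $t$ there. Consider any sequence of parameters converging to a regular point. We claim that the normalized overlap of two posterior samples, on the Gaussian rows of $\boldsymbol\zeta_i$, converges to $1-M_i$.

Realize the observations as $s\boldsymbol\zeta_i$ plus a Brownian motion at time $s$. Let $\boldsymbol\mu_s$ and $\Sigma_s$ be the posterior mean and covariance. Apart from an explicit term that concentrates, the increment of $\log L$ over $[s,s+\delta]$ equals

$$\tfrac12\int_s^{s+\delta}|\boldsymbol\mu_{s'}|^2\,ds'$$

plus a martingale of variance $O(N)$. The integral therefore concentrates on the scale $N$. By regularity and concavity,

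$$\mathbb E|\boldsymbol\mu_{s'}-\boldsymbol\mu_s|^2/n=M_i(s)-M_i(s')\to0$$

as $N\to\infty$ and then $\delta\to0$. Hence $|\boldsymbol\mu_s|^2/n\to1-M_i$.

Moreover, $\Sigma_s$ is the conditional mean of $\Sigma_{s'}$ plus the conditional covariance of $\boldsymbol\mu_{s'}$. Since $\int\mathbb E\operatorname{tr}\Sigma_{s'}^2\,ds'\le n$, we get $\|\Sigma_s\|_F=o(N)$ in probability. This proves the claim.

### D. The derivative in $\alpha$

We show that at every regular point

$$\partial_\alpha F=H(t,a):=J\Big(\sum_i\gamma_i\Big)-\sum_iG_{t_i}(\gamma_i),\tag{12}$$

where $\nabla_tF=(1-\alpha)a/2$ and $a$ determines $\gamma$ by (10).

*The posterior of one row.* Let $\zeta\in\mathbb R^b$ be the entries of the Gaussian row $m+1$. The model is invariant under separate rotations of the Gaussian blocks of the vectors $\boldsymbol\zeta_i$. The posterior of $\zeta$ is thus distributed as the projection of the posterior of these blocks on independent uniform directions.

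The projections of finitely many posterior samples are asymptotically jointly Gaussian, with covariances given by their overlaps. By Section IV-C, the posterior of $\zeta$ converges to a Gaussian law with a random mean and covariance $\operatorname{diag}(M_i)$.

Let $\mu^\circ$ be the posterior of $\zeta$ with this row's own observation deleted. Its mean measure is standard Gaussian, so it is tight. Restoring the observation multiplies it by a bounded positive Gaussian factor $\ell'$. Every limit of $\mu^\circ$ is therefore Gaussian, with precisions $1/M_i-s_i$.

Since $\zeta$ is standard Gaussian, the limiting pair $(\zeta,\mu^\circ)$ is that of $b$ independent Gaussian channels with signal-to-noise ratios $1/M_i-1-s_i$. When their inputs are $X+\sigma W_i$, these channels observe $X$ at ratios $\gamma_i$.

*Replacing the row.* Let $\mathbb E^+$ refer to the model in which this row has the original law, with factor $\ell$, and also carries the Gaussian observation, with factor $\ell'$. With subscripts counting original rows,

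$$\mathbb E_{m+1}\log L_{m+1}-\mathbb E_m\log L_m=\mathbb E^+\log\frac{\mu^\circ(\ell)}{\mu^\circ(\ell')}+(\mathbb E^+-\mathbb E_m)\log L_m.\tag{13}$$

Passing to $\mathbb E^+$ tilts the law of $(\zeta,\mu^\circ)$ by a bounded continuous function of $\zeta$. Both $\log\mu^\circ(\ell)$ and $\log\mu^\circ(\ell')$ are uniformly integrable. Indeed, their upper tails are controlled by a quadratic function of the row's observations, and their lower tails by the likelihood-ratio bound. Thus

$$\mathbb E^+\log\mu^\circ(\ell)\to\sum_iG_\rho(\gamma_i)-J\Big(\sum_i\gamma_i\Big),\qquad\mathbb E^+\log\mu^\circ(\ell')\to\sum_i\big[G_\rho(\gamma_i)-G_{t_i}(\gamma_i)\big].$$

For the second limit, the limiting logarithm is a sum of quadratics, one for each $i$. Its mean depends only on $\mathbb E^+\zeta_i^2=1$, so it equals its Gaussian value.

*The last term of (13) vanishes.* By rotation invariance, the conditional mean of $\log L_m$ given the Gaussian blocks is a function $\Lambda$ of their squared norms. It is the same function in both models. By (7), $\Lambda$ is $O(1)$-Lipschitz on $[n/2,2n]^b$. The complement of this box contributes an exponentially small amount, so we may replace $\Lambda$ by a Lipschitz extension.

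The other $n-1$ rows add independent $\chi^2_{n-1}$ variables to the squared norms. A fixed shift changes their law by $o(1)$ in total variation. After averaging over them, $\Lambda$ is therefore Lipschitz and asymptotically affine in $(\zeta_i^2)_i$. This vector has the same mean in both models, so the term tends to zero.

The increments (13) are bounded for $\alpha$ away from $1$. They converge to $-H$ along every sequence approaching a regular point. Hence $F$ is locally Lipschitz in $\alpha$, and (12) holds.

### E. Solving the equation

Let $\pi_i$ be obtained from $\iota_i$ by (5). For $\gamma\in[0,\sigma^{-2}]^b$, the function

$$F_\gamma(\alpha,t)=\alpha J\Big(\sum_i\gamma_i\Big)+\sum_i\big[(1-\alpha)G_{t_i}(\gamma_i)+\pi_i(\gamma_i)\big]$$

solves (12). By (11), $F=\min_\gamma F_\gamma$ at $\alpha=0$. We extend this identity to all $\alpha$.

Fix a small $\eta>0$. Since $0\le2J'(\sum_k\gamma_k)\le\rho/(1+\rho\gamma_i)$,

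$$\partial_{\gamma_i}H\ge-C\eta\ \text{ if }t_i\le\eta,\qquad\partial_{\gamma_i}H\le C\eta\ \text{ if }t_i\ge\rho-\eta.\tag{14}$$

Let $P(t)=\sum_ip(t_i)$, where $p$ is smooth and convex, vanishes on $[\eta,\rho-\eta]$, and diverges at $\eta/2$ and $\rho-\eta/2$. Let $C'$ be a large constant.

*Lower bound.* Put $\phi=-A^{-1}\log\int e^{-AF_\gamma}d\gamma$, and let a bar denote averaging with these weights. Both $\phi$ and $\overline{F_\gamma}$ are uniformly within $\epsilon_A$ of $\min_\gamma F_\gamma$, where $\epsilon_A\to0$ as $A\to\infty$. Also, $\nabla_t\phi=(1-\alpha)\bar a/2$ and $\partial_\alpha\phi=\overline H$. The function

$$F_\gamma-\alpha H=\sum_i\max_{t'}\big[\iota_i(t')-\tfrac12\log(1+(t'-t_i)a_i)\big]$$

is convex in $a$. Comparing $\overline{F_\gamma}$ with the value of $F_\gamma$ at $\bar a$ therefore gives

$$\partial_\alpha\phi\le H(t,\bar a)+\epsilon_A/\alpha.$$

Minimize $F-\phi+P+C'\eta\alpha$ over $t$ and $\alpha\in[\eta,1-\eta]$. The minimizer is regular, because $F$ is concave in each $t_i$ and is touched from below by a smooth function. At the minimizer, $a_i=\bar a_i$ when $t_i\in[\eta,\rho-\eta]$. Below this interval $a_i\ge\bar a_i$, and above it $a_i\le\bar a_i$.

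By (14), $H(t,a)\ge H(t,\bar a)-C\eta$. For large $A$ the $\alpha$-derivative of the objective is thus positive, which forces $\alpha=\eta$. Letting $A\to\infty$ and then $\eta\to0$ gives $F\ge\min_\gamma F_\gamma$.

*Upper bound.* The function $H(t,\cdot)$ is submodular because $J$ is concave. It is also concave in each $a_i$. Indeed, with $M=2J'$, inequality (3) gives

$$\partial_{\gamma_i}\partial_{a_i}H\le-\tfrac12\big[(1+t_i\gamma_i)M-t_i\big]^2.$$

Lorentz's inequality [24] states that, for given marginals, the comonotone coupling minimizes the mean of a submodular function. Compare with the independent coupling and apply Jensen's inequality in each coordinate. This gives $\mathbb EH(t,a)\le H(t,\mathbb Ea)$ whenever the coordinates of $a$ are comonotone.

Average $F$ over $[t_i,t_i+\delta]$, one coordinate at a time, where $\delta<\eta/2$. At each step the coordinates of the gradient are comonotone, by Section IV-C. The resulting function $F^\delta$ has a continuous $t$-gradient $(1-\alpha)a^\delta/2$. Since almost every point is regular,

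$$\partial_\alpha F^\delta\le H(t,a^\delta)+C\delta.$$

The right side is continuous, so this bound holds everywhere for Dini derivatives.

Fix $\gamma$ and maximize $F^\delta-F_\gamma-P-C'\eta\alpha$ over the same domain as before. By (14), the $\alpha$-derivative is negative at the maximizer, so again $\alpha=\eta$. Letting $\eta\to0$ gives $F\le F_\gamma$.

At $\alpha=1$ we obtain $F=\langle J,\sum_i\hat\iota_i\rangle$. Together with (11), this contradicts the choice of $E_N$ and proves Theorem 3. ∎

### F. Application to a node

Attach arbitrary experiments to the children of a node $v$ in (1). Then $D_v=(\mathbf Y_v,(\mathbf U_w,D_w)_w)$ is an experiment on $\mathbf Z_v$.

Replacing $\mathbf Z_v$ by its Gaussian version moves $(\mathbf X_v,\mathbf Y_v)$ by $O(1)$. For any prior on the bounded noiseless outputs, the log-density of $(\mathbf Y_v,\mathbf U)$ obeys the bounds (7), with $\mathbf Y_v$ in place of $\mathbf R$. The argument for (9) shows that this replacement changes log-likelihoods by $o(N)$. Theorem 3 and the law of large numbers then give

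$$-\frac1N\log\frac{p(D_v\mid\mathbf R^t)}{\prod_wp(D_w)}=\Big\langle I_t,\sum_w\Phi_w\Big\rangle+o(1).\tag{15}$$

By equicontinuity in $t$,

$$\Phi_v=S\Big(\sum_w\Phi_w\Big)-\Big\langle I_\rho,\sum_w\Phi_w\Big\rangle+o(1).\tag{16}$$

Put $\theta(\Phi)=\langle G_\rho,\Phi\rangle-\Phi(0)$, which is positive unless $\Phi$ is constant. When $Y$ is absent, data processing and the case $R=X$ give

$$\mathbb E\theta(\Phi_v)-o(1)\le\frac1NI(\mathbf Z_v;D_v)\le\sum_w\mathbb E\theta(\Phi_w)+o(1).\tag{17}$$

All errors tend to zero in $L^1$, uniformly over the experiments and hence over depth. The error in (16) is measured in the uniform norm.

Finally, a one-dimensional Laplace integral shows that the experiment $D=\mathbf Z$ has limiting profile $\frac12\log(t+\sigma^2)$. Its limiting potential is $K(u/(2\sigma^2))$ plus a constant.

## V. Proof of the Reconstruction Threshold

Put $\kappa_1=(\mathbb E[ZX])^2$ and $M_t=2I_t'$. Because $X$ is nonconstant and $\sigma>0$, each $M_t$ is positive and strictly decreasing. Because $Y$ is absent, $\Psi\ge0$.

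### A. Bounds on the threshold

By Lemma 1, $b_c\le\beta$ whenever a nonconstant $\Theta$ in the range of $K$ satisfies $S(\beta\Theta)\succeq\Theta$.

Suppose $\beta\kappa_1>1$, and take $\Theta=K(\gamma u/2)$. Then $S(\beta\Theta)$ is determined by the function $t\mapsto I_t(\beta\gamma)$. Its parameter $\gamma(t)$ in Lemma 1(2) equals $1/M-1/t$, where $M$ is the MMSE of $Z^0$. Linear estimation at $t=\rho$ bounds this below by $\beta\gamma\kappa_1/(1+\beta\gamma\rho)$, which exceeds $\gamma$ when $\gamma$ is small. Hence $b_c\le1/\kappa_1$.

If $X$ depends on $Z$, it depends on $Z^0$, so $\Theta=S(u/2)$ is nonconstant. In $\langle I_t,\beta\Theta\rangle$, any $\gamma\le1$ costs at least $\beta\Theta(\rho)-\rho/2$. The minimum is at most $G_\rho^*(u)+\beta\Theta(u)$ for every $u>0$. For large $\beta$, all minimizers therefore exceed $1$. Thus $S(\beta\Theta)\succeq\Theta$ and $b_c<\infty$.

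### B. Reconstruction above the threshold

Fix $\max(b_c,b-1)<\beta'<\beta<b$, and put $\Phi_*=K\Phi_\beta$. Then $S(\beta\Phi_*)=\Phi_*$ up to a constant.

**Step 1: $\gamma=0$ is never a minimizer in $\langle I_t,\beta\Phi_*\rangle$.** Put $f_\beta=\Phi_\beta(\rho)-\Phi_\beta$. The fixed-point equation reads

$$f_\beta(u)=\max_v[\beta f_\beta(v)-\Psi(u,v)]-c_\beta,\qquad c_\beta=\max_v[\beta f_\beta(v)-\Psi(\rho,v)]\ge0.$$

Suppose $c_\beta=0$. Since $f_{\beta'}\le f_\beta$, also $c_{\beta'}=0$. Let $x\ge1$ be the largest number with $f_\beta\ge xf_{\beta'}$. It is finite because $\beta'>b_c$. Since $\Psi\ge0$, the fixed-point equations give $f_\beta\ge(x\beta/\beta')f_{\beta'}$, a contradiction.

Hence $c_\beta>0$. By Lemma 1,

$$\langle I_t,\beta\Phi_*\rangle\le\langle I_\rho,\beta\Phi_*\rangle=\beta\Phi_*(\rho)-c_\beta,$$

whereas $\gamma=0$ costs $\beta\Phi_*(\rho)$.

**Step 2: small errors are erased.** Let $(v,\gamma)$ be a minimizing pair in (4) for $\langle I_t,\beta\Phi_*\rangle$. By Step 1, $v=M_t(\gamma)$ lies in $(0,M_t(0))$. It minimizes the sum of a differentiable function and a concave function. Therefore $\Phi_*$ is differentiable at $v$, with $\beta\Phi_*'(v)=\gamma/2>0$.

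Any minimizer $v'$ for $b\Phi_*$ satisfies $\Phi_*(v')\le\Phi_*(v)$, so $v'\le v$. Stationarity rules out equality. Every minimizing $\gamma$ for $b\Phi_*$ thus strictly exceeds every minimizing $\gamma$ for $\beta\Phi_*$.

By compactness, this remains true for all $t$ after a small uniform perturbation of $b\Phi_*$. Define the *deficit*

$$\Delta(\Phi)=\int_0^\rho(\Phi_*'-\Phi')_+\,du.$$

Apply Lemma 1(4) to the potential with slope $\min(b\Phi_*',\sum_w\Phi_w')$. We find $\delta>0$ such that

$$\max_w\Delta(\Phi_w)\le\delta\quad\Longrightarrow\quad\Delta\Big(S\Big(\sum_w\Phi_w\Big)\Big)=0.\tag{18}$$

**Step 3: isolated failures heal.** Let $\Xi'=\min(\beta\Phi_*',\sum_w\Phi_w')$. Both $\Phi_*$ and $S(\sum_w\Phi_w)$ dominate $S\Xi$. Also, $S$ does not increase the oscillation of a difference of potentials. With $x=\beta-b+1\in(0,1)$, for any ordering of the children,

$$\Delta\Big(S\Big(\sum_w\Phi_w\Big)\Big)\le\int\Big(\beta\Phi_*'-\sum_w\Phi_w'\Big)_+\le x\Delta(\Phi_1)+\sum_{w\ge2}\Delta(\Phi_w).\tag{19}$$

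Uniformly close members of $\mathcal P$ have derivatives that are close in $L^1$. Thus, for any fixed $\epsilon>0$, the error in (16) adds at most $\epsilon$ to the deficit, with probability $1-o(1)$.

Call a node *good* if its deficit is at most $\epsilon$. Choose $k$ and $\epsilon$ so that

$$x^{k-1}\Delta(0)+b\epsilon/(1-x)\le\delta,\qquad\epsilon<\theta(\Phi_*)/2.$$

Consider a block of depth $k$ in which every error is at most $\epsilon$ and at most one bottom node is not good. By (18), all nodes off the path from that node to the top are good. By (19), the deficit on the path is at most $\delta$ after $k-1$ steps. By (18) again, the top node is good.

Let $p_n$ be the probability that a node is not good when its descendants at distance $n$ are observed. Independent rotations make the potentials of the bottom nodes independent. Hence

$$p_0=o(1),\qquad p_{n+k}\le b^{2k}p_n^2+o(1),$$

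uniformly in $n$. It follows that $\sup_mp_{mk}=o(1)$.

A good node has $\theta\ge\theta(\Phi_*)-\epsilon$. By (17) and the monotonicity of $\mathcal I_n$, we conclude that $\mathcal I_n\ge cN$ for every $n$.

### C. Non-reconstruction below the threshold

Now let $b<b_c$, and fix $r$ with $\kappa_1<r<1/b$. By (16) and (17),

$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathcal I_n/N=0.\tag{20}$$

It remains to remove the residual information at fixed $N$.

Let $\kappa(q)=\mathbb E[\varphi(Z,\xi)\varphi(Z',\xi')]$, where $Z,Z'$ are standard Gaussians with correlation $q$ and $\xi'$ is an independent copy of $\xi$. This function is increasing and convex on $[0,1]$, with $\kappa(0)=0$, $\kappa'(0)=\kappa_1$ and $\kappa(1)\le\rho$. Its iterates satisfy $\kappa^{\circ k}(1)=o(r^k)$.

**Lemma 2.** There is a constant $C$ such that $\theta(S^k\Phi)\le Cr^k\theta(\Phi)$ for all $k$ and all $\Phi\in\mathcal P$.

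*Proof.* Put $j_\Phi(q)=\langle G_\rho,\Phi\rangle-\langle G_{\rho-q},\Phi\rangle$. This convex function increases from $0$ to $\theta=\theta(\Phi)$ on $[0,\rho]$. We truncate larger arguments at $\rho$.

Let $\gamma\le\sigma^{-2}$ minimize $\langle I_t,\Phi\rangle$ at $t=\rho-q$. Since $I_\rho\le G_\rho$, every $t'\in[0,\rho]$ satisfies

$$0\le j_{S\Phi}(q)\le j_\Phi(\rho-t')+G_{t'}(\gamma)-I_t(\gamma).$$

Taking $t'=0$ shows that $\theta(S\Phi)\le\theta$ and $\gamma\le C\theta$. Next take $t'=M_t(\gamma)\ge\rho-\kappa(q)-C\gamma$. Then $G_{t'}(\gamma)\le I_t(\gamma)$, so

$$j_{S\Phi}(q)\le j_\Phi(\kappa(q)+C\theta).$$

Iteration and convexity give $\theta(S^k\Phi)\le\theta\,(\kappa^{\circ k}(\rho)+C_k\theta)/\rho$. For some fixed $k$ and $\theta_0>0$, this is at most $r^k\theta$ whenever $\theta\le\theta_0$. Since $b_c>1$, every $\Phi\in\mathcal P$ reaches that range within a bounded number of steps. ∎

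For an experiment whose posterior has density $g$ with respect to the uniform law, put $V=\mathbb E\log\|g\|_2^2$. Its mutual information $I$ is at most $V$.

Conversely, refine the experiment by revealing $A=\lceil\log_+g(\mathbf Z)\rceil$. The new posterior density is at most $e^A/\mathbb P(A\mid D)$, and $\mathbb EA\le I+2$. The refinement therefore has

$$V\le\mathbb EA+H(A)\le I+C\log(2+I).\tag{21}$$

**Lemma 3.** There are $k$ and $\eta_0>0$ such that the following holds for large $N$. Attach independent copies of an experiment with $V\le\eta_0N$ to the leaves of a tree of depth $k$. Then the resulting experiment on the root has a refinement with $V'\le V/2$.

*Proof.* Condition on the leaf data $(D_w)$, with posterior densities $g_w$. Put $V_w=\log\|g_w\|_2^2$ and $\Sigma=\sum_wV_w$. The leaf data are independent of all states above the leaves. The remaining data are the matrices, whose likelihood relative to Haar measure is

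$$L(\mathbf z,\mathbf U)=\mathbb E\Big[\prod_wg_w(\mathbf Z_w)\Big],$$

where the expectation is over a run of (1) from $\mathbf z$. We bound the conditional value of $V'$ in three cases, using thresholds $\eta>\eta_1>0$ that depend on $k$.

*Case 1: every $V_w\le\eta N$.* Put $\bar L=\int L\,d\mathbf z$. Under Haar measure, $\mathbb E\bar L\log\bar L\ge0$. Jensen's inequality then gives

$$V'=\mathbb E\Big[\bar L\log\frac{\|L\|_2^2}{\bar L^2}\Big]\le\log\mathbb E\|L\|_2^2.$$

Expand the square using two independent runs with the same root and matrices. Let $Q_w$ be their normalized overlap at leaf $w$. Averaging over the last rotations gives

$$\mathbb E\|L\|_2^2=\mathbb E\prod_w\sum_{m\ge0}\|g_w^{(m)}\|_2^2\,P_m(Q_w).$$

Here $g^{(m)}$ is the spherical harmonic component of degree $m$, and $P_m$ is the Gegenbauer polynomial with $P_m(1)=1$.

In each layer the two states form a uniformly rotated pair, which can be coupled to a Gaussian pair. Since $\varphi$ is bounded and Lipschitz, Bernstein's inequality shows that the overlap follows $q\mapsto\kappa(q)$ up to any fixed error, outside an exponentially rare event. For large fixed $k$, all $|Q_w|\le r^k$ except with probability $e^{-cN}$, where $c>0$ depends on $k$.

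Laplace's formula is $P_m(q)=\mathbb E(q+\mathrm i\sqrt{1-q^2}\,\tau)^m$, with $\tau$ a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. It gives $|P_m(q)|\le(2r^k)^m+e^{-cN}$ for $|q|\le r^k$.

Beckner's theorem [25] states that $\sum_mx^m\|g^{(m)}\|_2^2\le\|g\|_{1+x}^2$ for $0\le x\le1$. For a probability density, Hölder's inequality bounds this by $\exp(2x\log\|g\|_2^2)$. On the exceptional event the product is at most $e^\Sigma$. Combining these bounds,

$$V'\le4r^k\Sigma+2e^{-cN}(e^\Sigma-1)\le5r^k\Sigma,$$

where we choose $\eta=c/(2b^k)$ and take $N$ large.

*Case 2: one $V_w>\eta N$, and all others are at most $\eta_1N$.* Set $\eta_1=r^k\eta/b^k$. Given $D_w$, the rotation at leaf $w$ is an experiment with information $\int g_w\log g_w\le V_w$. Applying (16), (17) and Lemma 2 along its path bounds its information about the root by $Cr^kV_w+o(N)$. This $C$ does not depend on $k$.

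By the chain rule, each other leaf $w'$ adds at most $V_{w'}$. The refinement (21) gives $V'\le(C+2)r^k\Sigma$ for large $N$.

*Case 3: all other outcomes.* At least two leaves have $V_w>\eta_1N$. This has probability at most $b^{2k}(V/\eta_1N)^2$. The noise in the first layer bounds the root information by $CN$, so (21) gives $V'\le C'N$.

Since $\mathbb E\Sigma=b^kV$, averaging the three cases yields

$$V'\le C(br)^kV+C_kV^2/N.$$

Choose $k$ large and then $\eta_0$ small. ∎

By (20) and (21), the experiment at some fixed depth has a refinement with $V\le\eta_0N$ for all large $N$. Refining the leaves only increases information about the root. Iterating Lemma 3 gives $\mathcal I_n\le CNe^{-cn}$ and completes the proof of Theorem 1. ∎

## VI. Proof of the Formulas for Chains

### A. Finite windows

The additional Gaussian observation replaces $T\Phi$ by $T(\Phi+\lambda u/2)+\frac12\log(2\pi e)$. We omit this constant from now on.

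Consider a window of length $n$ whose last observation has signal-to-noise ratio $\gamma$ instead of $\lambda$. By (15), (16) and Lemma 1, its entropy given $\mathbf U$, divided by $N$, converges to

$$F_n(\gamma)=\min_{u_0,\dots,u_n}\Big[G_\rho^*(u_0)+\sum_{i=1}^n\Psi^\lambda(u_{i-1},u_i)+\frac{(\gamma-\lambda)u_n}2\Big].\tag{22}$$

If we also condition on $\mathbf X_0$, the case $R=X$ of Theorem 3 gives the same formula with the first term replaced by the constraint $u_0=0$.

Changing $u_0$ to $u_n$ alters the sum by at most a constant, since $\Psi$ is Lipschitz in its first argument. Applying Lorentz's inequality to the resulting cycle gives

$$\sum_{i=1}^n\Psi^\lambda(u_{i-1},u_i)\ge\sum_{i=1}^n\Psi^\lambda(u_i,u_i)-C.\tag{23}$$

Thus $F_n(\gamma)=ne(\lambda)+O(1)$ for both initial conditions.

As in Birch's bounds [26], $n$ times the entropy rate lies between the two window entropies at $\gamma=\lambda$. Letting $N\to\infty$ and then $n\to\infty$ proves the entropy formula.

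### B. Smoothing

Apply the I-MMSE relation in a long window. By martingale convergence, the entropy rate at width $N$ has $\lambda$-derivative equal almost everywhere to half the smoothing error. That error is monotone in $\lambda$. After division by $N$, it therefore converges to $2e'(\lambda)$ wherever $e$ is differentiable. This excludes only countably many $\lambda$. At the remaining positive values the minimizer is unique, and $2e'(\lambda)=u^*$.

### C. Filtering

Fix such a $\lambda$, and subtract $e(\lambda)$ from the cost of each step. For either initial condition, let $c_0$ be the lower limit, as $u\to u^*$, of the infimal cost of a path ending at $u$. It is finite by (23).

By (23) and lower semicontinuity, optimal paths in (22) pass within $o(1)$ of $u^*$ as $n\to\infty$. Split such a path at that point. Conversely, any two paths that end near $u^*$ and start at $u^*$, respectively, can be joined by a stay of any length at $u^*$. Both operations have negligible cost because $\Psi$ is Lipschitz in its first argument. Hence

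$$F_n(\gamma)-ne(\lambda)\to c_0+f_\lambda(\gamma),\qquad f_\lambda(\gamma)=\inf_v\big[\mathcal B(v)+(\gamma-\lambda)v/2\big].$$

The filtering error given the infinite past lies between the errors for the two windows. By concavity and the I-MMSE relation, the normalized filtering error with last ratio $\gamma$ therefore converges to $2f_\lambda'(\gamma)$ wherever this derivative exists.

It remains to take $\gamma=\lambda$. Let $m(\lambda)$ be the lower limit in $N$ of the normalized filtering error. This function is nonincreasing. By data processing, the one-sided derivatives of $2f_\lambda$ at $\lambda$ lie between $m(\lambda+)$ and $m(\lambda-)$. They agree outside the countable set of discontinuities of $m$. At every such point, all minimizing sequences of $\mathcal B$ converge to $2f_\lambda'(\lambda)$. This proves Theorem 2. ∎

## VII. Conclusion

For noisy, normalized networks with independent random rotations and bounded Lipschitz activations, additive Gaussian noise transforms remain exact at infinite depth. They give the entropy rate of chains and, at generic signal-to-noise ratios, their estimation errors. For centered activations they also give the reconstruction threshold of trees. We have not decided the case $b=b_c$ or determined how much information survives above the threshold. Matrices with general spectra, and weights shared between layers, are also left open.
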